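# A Short Proof that the P⁺-formulation Is at Least as Strong as the Split-Fraction-Formulation for the Generalized Pooling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Blending in the generalized pooling problem can be modeled with concentrations (P-formulation) or with split fractions (SF-formulation). Cheng and Li proved that, for nonnegative flows and concentrations and under four bound consistency conditions, the McCormick relaxation of their enhanced P⁺-formulation is at least as tight as that of SF-formulation. Their proof verifies eight envelope inequalities separately. This paper gives a shorter proof under the same conditions. At each pool, the split-fraction bounds define a convex cone, and the component-flow envelopes of SF-formulation require two vectors to lie in it. Each of these vectors is a sum of two vectors that lie in the cone already. The argument also covers pools with zero flow, and it yields the two root-node results of Cheng and Li in a few lines.

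**Keywords:** Pooling problem, Bilinear programming, McCormick relaxation, P formulation, Split fraction formulation

## Introduction

The generalized pooling problem (GPP) asks for the most profitable way to blend raw materials into products through a network of pools that may feed one another [1]. It models petroleum blending and, with extensions, water networks. Material enters at sources of known composition, is blended linearly and without loss in the pools, and leaves at demand nodes that impose quality limits. Table 1 lists the symbols, which follow [2].

**Table 1: List of Symbols**

| Symbol | Meaning |
|---|---|
| $s\in S,\ b\in B,\ d\in D,\ c\in C$ | Sources, pools, demand nodes, components |
| $A,\ I_j,\ J_i$ | Arcs, predecessors of node $j$, successors of node $i$ |
| $\beta_s,\ \beta_d$ | Unit cost, unit price |
| $\theta^{in}_{s,c},\ \theta^{out,L}_{d,c},\ \theta^{out,U}_{d,c}$ | Source concentration, product concentration limits |
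| $\mu_i^L,\ \mu_i^U$ | Supply or demand limits |
| $F_{ij},\ f_{ij,c}$ | Total flow and component flow on an arc |
| $F_b,\ f_{b,c}$ | Total flow and component flow through a pool |
| $p_{b,c},\ x_{bj}$ | Pool concentration, split fraction |
| Superscripts $L,\ U$ | Lower and upper bounds |

All streams leaving a pool have the same composition. P-formulation [3] expresses this with one concentration per component, and SF-formulation [4] with one split fraction per outlet. Both are bilinear, and the problem is NP-hard [5]. Branch-and-bound solvers replace each product by its McCormick envelopes [6], and a formulation is called stronger when the resulting linear program gives a better bound.

Earlier comparisons of strength stayed within one family. Alfaki and Haugland [7] treated a variant of P-formulation, and Lotero et al. [8] a variant of SF-formulation. Cheng and Li [2] compared the two families (see also [9]). They added one bilinear equation per pool and component to P-formulation, and proved that the resulting P⁺-formulation is at least as strong as SF-formulation when the variable bounds are consistent. Their proof, the only one known to us, keeps the flows and takes the split fractions to be the flow ratios. It then checks eight envelope inequalities, two of them in two cases, for a total of ten calculations.

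This paper keeps their choice of split fractions and replaces those calculations with one cone inclusion and two vector identities. The idea is to read the envelopes for all outlets of a pool together. The P⁺ envelopes then say that certain shifted component flows obey the flow bounds of the pool, up to scale. Since split-fraction bounds do not depend on scale, the shifted flows obey them too.

Reading envelopes as scaled copies of linear constraints is not new. It underlies the reformulation-linearization technique [10]. The closest use for pooling is by Dey, Kocuk and Santana [11, Proposition 3], whose convex hull description contains the same scaled arc and pool bounds that appear below. Charbonneau, Hu and Sotirov [12] write McCormick inequalities as cone constraints in semidefinite relaxations. We use no result from these papers or from [2].

The next section states the formulations. The section after it proves the main result. We then derive the root-node results and conclude.

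## Formulations

The three formulations of [2] share an objective and a set of linear constraints, which we call (L):

$$
\begin{aligned}
\min\quad & \sum_{s\in S}\sum_{j\in J_s}\beta_sF_{sj}-\sum_{d\in D}\sum_{i\in I_d}\beta_dF_{id}\\
\text{s.t.}\quad & f_{sj,c}=\theta^{in}_{s,c}F_{sj},\\
& \sum_{i\in I_b}F_{ib}=F_b=\sum_{j\in J_b}F_{bj},\qquad \sum_{i\in I_b}f_{ib,c}=f_{b,c}=\sum_{j\in J_b}f_{bj,c},\\
& \theta^{out,L}_{d,c}\sum_{i\in I_d}F_{id}\le\sum_{i\in I_d}f_{id,c}\le\theta^{out,U}_{d,c}\sum_{i\in I_d}F_{id},\\
& \mu_s^L\le\sum_{j\in J_s}F_{sj}\le\mu_s^U,\qquad \mu_d^L\le\sum_{i\in I_d}F_{id}\le\mu_d^U,\\
& F_b^L\le F_b\le F_b^U,\qquad F_{ij}^L\le F_{ij}\le F_{ij}^U.
\end{aligned}
$$

Every constraint is imposed for all values of its free indices. The formulations differ in what they add to (L):

$$
\begin{aligned}
(\mathrm P):\quad & p^L_{b,c}\le p_{b,c}\le p^U_{b,c},\qquad f_{bj,c}=F_{bj}\,p_{b,c};\\
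(\mathrm P^+):\quad & \text{the constraints of (P)},\qquad f_{b,c}=F_b\,p_{b,c};\\
(\mathrm{SF}):\quad & \sum_{j\in J_b}x_{bj}=1,\qquad 0\le x_{bj}\le1,\qquad f_{bj,c}=x_{bj}f_{b,c},\qquad F_{bj}=x_{bj}F_b.
\end{aligned}
$$

In (P), the variable $f_{b,c}$ only names a sum, so including it changes nothing.

As is implicit in [2], the flow bounds and concentration bounds are finite and nonnegative, and every pool has an outlet and satisfies $F_b^U>0$. The bounds are otherwise arbitrary, so they may be those of any branch-and-bound node. An infeasible problem has optimal value $+\infty$.

## Strength of the Formulations

We write $M(u,v,w)$ for the four McCormick inequalities of the equation $w=uv$, arranged as

$$
\begin{aligned}
u^L(v-v^L)&\le w-v^Lu\le u^U(v-v^L),\\
u^L(v^U-v)&\le v^Uu-w\le u^U(v^U-v).
\end{aligned}
\tag{M}
$$

They hold whenever $w=uv$ and both factors are within their bounds, because they then result from multiplying $u^L\le u\le u^U$ by $v-v^L$ and by $v^U-v$. The relaxations keep all linear constraints and replace the bilinear equations as follows:

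$$
\begin{aligned}
(\text{P-R}):\quad & M(F_{bj},p_{b,c},f_{bj,c});\\
(\text{P}^+\text{-R}):\quad & M(F_{bj},p_{b,c},f_{bj,c}),\qquad M(F_b,p_{b,c},f_{b,c});\\
(\text{SF-R}):\quad & M(x_{bj},f_{b,c},f_{bj,c}),\qquad M(x_{bj},F_b,F_{bj}).
\end{aligned}
$$

The first comparison is immediate, since (P⁺-R) contains every constraint of (P-R).

**Proposition 1** ([2])**.** *The optimal value of (P⁺-R) is at least that of (P-R).*

Problem (SF-R) needs bounds on $x_{bj}$ and $f_{b,c}$. The bound consistency conditions of [2] are

$$x^L_{bj}=F^L_{bj}/F^U_b, \tag{b-1}$$

$$x^U_{bj}=\min\{F^U_{bj}/F^L_b,\ 1\}, \tag{b-2}$$

$$f^L_{b,c}=F^L_b\,p^L_{b,c}, \tag{b-3}$$

$$f^U_{b,c}=F^U_b\,p^U_{b,c}, \tag{b-4}$$

where (b-2) is read as $x^U_{bj}=1$ if $F^L_b=0$. The following is the main result of [2].

**Proposition 2.** *Under (b-1)–(b-4), the flows of any feasible point of (P⁺-R) can be completed with split fractions to a feasible point of (SF-R). Hence the optimal value of (P⁺-R) is at least that of (SF-R).*

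*Proof.* The objective and the constraints (L) involve only flows, so it suffices to find suitable split fractions for one pool $b$ at a time. For $y\in\mathbb R^{J_b}$, let $\sigma(y)=\sum_jy_j$. For $t\ge0$, define

$$
\begin{aligned}
Q(t)&=\{y:\ tF^L_{bj}\le y_j\le tF^U_{bj}\ \ \forall j,\quad tF_b^L\le\sigma(y)\le tF_b^U\},\\
K&=\{y:\ x^L_{bj}\,\sigma(y)\le y_j\le x^U_{bj}\,\sigma(y)\ \ \forall j\}.
\end{aligned}
$$

The set $K$ is a convex cone, and

$$Q(t)\subseteq K\qquad\forall t\ge0. \tag{1}$$

Indeed, $Q(0)=\{0\}$, and for $t>0$ we may scale to $t=1$. Any $y\in Q(1)$ satisfies $y_j\ge F^L_{bj}\ge (F^L_{bj}/F^U_b)\sigma(y)$ and $y_j\le\sigma(y)$. If $F^L_b>0$, it also satisfies $y_j\le F^U_{bj}\le(F^U_{bj}/F^L_b)\sigma(y)$. By (b-1) and (b-2), $y\in K$.

First, we choose the split fractions. Let $\mathbf F=(F_{bj})_j$, which lies in $Q(1)$. If $F_b>0$, set $\mathbf x=\mathbf F/F_b$. If $F_b=0$, then $\mathbf F=0$, the lower flow bounds of the pool and its outlets vanish, and $K$ is the nonnegative orthant. In that case take any $\mathbf x\ge0$ with sum 1. In both cases,

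$$\mathbf x\ge0,\qquad\sigma(\mathbf x)=1,\qquad \mathbf x\in K,\qquad \mathbf F=F_b\,\mathbf x .$$

Thus $x^L_{bj}\le x_{bj}\le x^U_{bj}$, and $M(x_{bj},F_b,F_{bj})$ holds because the product is exact.

Next, fix a component $c$ and let $\mathbf f=(f_{bj,c})_j$. By (M), the envelopes of (P⁺-R) state exactly that

$$\mathbf f-p^L_{b,c}\mathbf F\in Q(p_{b,c}-p^L_{b,c}),\qquad p^U_{b,c}\mathbf F-\mathbf f\in Q(p^U_{b,c}-p_{b,c}). \tag{2}$$

Likewise, since $\sigma(\mathbf f)=f_{b,c}$ and $\sigma(\mathbf x)=1$, the remaining envelopes $M(x_{bj},f_{b,c},f_{bj,c})$ of (SF-R) state exactly that

$$\mathbf f-f^L_{b,c}\mathbf x\in K,\qquad f^U_{b,c}\mathbf x-\mathbf f\in K. \tag{3}$$

Finally, $\mathbf F=F_b\mathbf x$, (b-3) and (b-4) give

$$
\begin{aligned}
\mathbf f-f^L_{b,c}\mathbf x&=(\mathbf f-p^L_{b,c}\mathbf F)+p^L_{b,c}(F_b-F_b^L)\,\mathbf x,\\
f^U_{b,c}\mathbf x-\mathbf f&=(p^U_{b,c}\mathbf F-\mathbf f)+p^U_{b,c}(F_b^U-F_b)\,\mathbf x .
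\end{aligned}
\tag{4}
$$

On each right-hand side, the first term lies in $K$ by (1) and (2), and the second is a nonnegative multiple of $\mathbf x\in K$. So (3) holds. □

The terms on the right of (4) are nonnegative vectors, so summing coordinates also gives $f^L_{b,c}\le f_{b,c}\le f^U_{b,c}$. The result therefore stands if these bounds and $x^L_{bj}\le x_{bj}\le x^U_{bj}$ are imposed explicitly in (SF-R).

The proof also allows tighter split-fraction bounds. Suppose that at each pool $Q(1)$ contains a nonzero vector. Then (b-1) and (b-2) may be replaced by any bounds such that $x^L_{bj}\le y_j/\sigma(y)\le x^U_{bj}$ for all nonzero $y\in Q(1)$. Inclusion (1) then holds by assumption, and at a pool with zero flow we take $\mathbf x=y/\sigma(y)$ for any such $y$. For example, with two outlet flows in $[1,2]$ and a pool flow in $[2,4]$, conditions (b-1) and (b-2) give the interval $[1/4,1]$, but Proposition 2 remains true with $[1/3,2/3]$.

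## Strength of the Formulations at the Root Node

Cheng and Li [2] prove two further results under conditions that often hold at the root node. Both follow quickly in the present notation.

**Proposition 3.** *If $x^L_{bj}=0$ and $x^U_{bj}=1$ for all $b$ and $j$, and (b-3) and (b-4) hold, then the optimal value of (P-R) is at least that of (SF-R).*

*Proof.* Here $K$ is the nonnegative orthant. Given a feasible point of (P-R), choose $\mathbf x$ as before. The left-hand inequalities of $M(F_{bj},p_{b,c},f_{bj,c})$ show that $\mathbf f-p^L_{b,c}\mathbf F$ and $p^U_{b,c}\mathbf F-\mathbf f$ are nonnegative, so they lie in $K$. Then (4) gives (3). □

**Proposition 4.** *If $F_b^L\le\sum_{j\in J_b}F^L_{bj}$ and $F_b^U\ge\sum_{j\in J_b}F^U_{bj}$ for every pool, then (P-R) and (P⁺-R) have the same feasible set, and hence the same optimal value.*

*Proof.* Summing $M(F_{bj},p_{b,c},f_{bj,c})$ over $j$ gives $M(F_b,p_{b,c},f_{b,c})$ with $\sum_jF^L_{bj}$ and $\sum_jF^U_{bj}$ in place of $F^L_b$ and $F^U_b$. In (M) these bounds multiply nonnegative quantities, so widening them to $F^L_b$ and $F^U_b$ preserves the inequalities. □

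## Concluding Remarks

We have given a short proof of the theorem of Cheng and Li that P⁺-formulation is at least as strong as SF-formulation, for nonnegative data and under the bound consistency conditions (b-1)–(b-4). The proof shows what the additional equation of P⁺-formulation does. The arc envelopes make the shifted component flows obey the scaled outlet bounds, and the additional envelopes make them obey the scaled pool bounds as well. These are the two kinds of bounds from which the split-fraction bounds are derived. The additional envelopes are not needed for the comparison when the split-fraction bounds are trivial (Proposition 3), or when the pool bounds follow from the outlet bounds (Proposition 4). These results concern relaxation bounds only. For solution times, see the computational study in [2].

## Literature Cited

[1] C. Audet, J. Brimberg, P. Hansen, S. Le Digabel, N. Mladenović, Pooling problem: Alternate formulations and solution methods, Management Science 50 (6) (2004) 761–776.

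[2] X. Cheng, X. Li, On the P-formulation and the split-fraction-formulation for the generalized pooling problem, manuscript, Department of Chemical Engineering, Queen's University.

[3] C. A. Haverly, Studies of the behavior of recursion for the pooling problem, ACM SIGMAP Bulletin (25) (1978) 19–28.

[4] I. Quesada, I. E. Grossmann, Global optimization of bilinear process networks with multicomponent flows, Computers & Chemical Engineering 19 (12) (1995) 1219–1242.

[5] M. Alfaki, D. Haugland, Strong formulations for the pooling problem, Journal of Global Optimization 56 (3) (2013) 897–916.

[6] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems, Mathematical Programming 10 (1976) 147–175.

[7] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, Journal of Global Optimization 56 (3) (2013) 917–937.

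[8] I. Lotero, F. Trespalacios, I. E. Grossmann, D. J. Papageorgiou, M.-S. Cheon, An MILP-MINLP decomposition method for the global optimization of a source based model of the multiperiod blending problem, Computers & Chemical Engineering 87 (2016) 13–35.

[9] X. Cheng, Formulations and solution methods for global optimization of the pooling problem and its extensions, thesis, Queen's University.

[10] H. D. Sherali, A. Alameddine, A new reformulation-linearization technique for bilinear programming problems, Journal of Global Optimization 2 (1992) 379–410.

[11] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739 (2019).

[12] K. Charbonneau, H. Hu, R. Sotirov, Box-cone representations of bound-factor RLT constraints in semidefinite relaxations, arXiv:2610.41051 (2026).
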